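\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\Ring}{\mathcal{R}}
\newcommand{\Vars}{\mathcal{X}}
\newcommand{\monus}{\mathbin{\dot{-}}}

\begin{document}
\title{Deciding s-Unifiability of Arithmetic-Free Term Schemata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The schematic resolution calculus of Cerna, Leitsch and Lolic unifies
recursively defined terms by s-unifiers. These substitutions have a fixed
number of bindings, although the terms may contain unboundedly many indexed
variables. For their term language we show that s-unifiable schemata have a
most general s-unifier, and that s-unifiability is decidable when the numeric
terms of the input use only parameters, zero, successor and predecessor. The
number of parameters, the number of indices and the nesting depth are
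arbitrary. For the same inputs it is undecidable whether every instance is
unifiable. Once truncated subtraction is admitted, s-unifiability is
undecidable as well.
\end{abstract}

\section{Introduction}

Resolution relies on two facts about first-order terms: unifiability is
decidable, and unifiable terms have a most general unifier~\cite{Robinson}.
Both have to be examined again when a calculus works with infinite sequences of
terms, as is done in the analysis of inductive proofs by schematic
cut-elimination~\cite{LPW}. In the calculus of Cerna, Leitsch and
Lolic~\cite{CLL}, terms are defined by recursion on numeric parameters and
contain indexed variables, whose number can grow with the parameters. The
resolution rule requires an \emph{s-unifier}, a finite list of schematic
bindings which unifies all instances. The unification problem is left open
in~\cite{CLL}, with the suggestion that it may have decidable fragments; see
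also~\cite{UNIF}.

Unification of recursively defined terms is well understood when only finitely
many variables are involved. Terms with integer exponents~\cite{Comon} and
primal grammars~\cite{HG,Peltier} can then be handled by reduction to linear
arithmetic. The unification algorithm of Leitsch and Lolic~\cite{LL} also
concerns a language in which each term schema has a bounded number of
variables. Cerna~\cite{CernaLoop,CernaSchem} admits unboundedly many singly
indexed variables and asks whether all members of a one-parameter sequence of
problems are unifiable. He gives sufficient conditions in a special
case~\cite{CernaLoop}, and for uniform problems an algorithm which is complete
under a stability assumption~\cite{CernaSchem}.

Having an s-unifier is a stronger property than having unifiable instances,
because only boundedly many of the variables may be instantiated. This looks
like a mere weakness of the formalism. We ask whether it has a benefit:
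\emph{does the finiteness of s-unifiers restore Robinson's two facts, even
where unifiability of all instances is undecidable?} The number of bindings is
not given in advance, so the methods for finitely many variables do not answer
the question. We prove the following.
\begin{enumerate}
\item Any two s-unifiable term schemata have an s-unifier all of whose
instances are most general unifiers (Theorem~\ref{thm.mgu}).
\item For \emph{arithmetic-free} term schemata, whose numeric terms are
numerals or of the form $n+c$, s-unifiability is decidable and a most general
s-unifier can be computed (Theorem~\ref{thm.main}). The predecessor can be
admitted too. The unifier itself may use arithmetic, as in~\cite{CLL}.
\item Unifiability of all instances is undecidable for arithmetic-free
schemata. s-Unifiability is undecidable with truncated subtraction, or with
addition and multiplication, and it is $\Sigma^0_2$-complete for the full
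language (Theorem~\ref{thm.limits}).
\end{enumerate}

The main step is Theorem~\ref{thm.gap}, which locates the variables that have
to be instantiated. Its proof turns unification into a linear identity in a
free ring, by a term analogue of Fox's derivatives~\cite{Fox}, and then extends
this identity from one range of indices to another. The reduction to Presburger
arithmetic for a \emph{given} number of bindings (Section~\ref{sec.bounded})
follows the approach of~\cite{Comon,HG,Peltier}; we prove it because our
language is different.

\section{Three Motivating Examples}\label{sec.examples}

Let $a$ be a constant, $h$ a unary and $g$ a binary function symbol. The terms
$h^n(Z)$ and $h^m(Z')$ are unified by $Z\leftarrow h^m(a)$,
$Z'\leftarrow h^n(a)$. A most general unifier needs arithmetic: it binds $Z$ to
$h^{m-n}(Z')$ if $m>n$, and $Z'$ to $h^{n-m}(Z)$ otherwise.

Next consider the lists
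\begin{align*}
\hat f(0)&=a, & \hat f(s(m))&=g(X(m),\hat f(m)),\\
\hat f'(0)&=Z, & \hat f'(s(m))&=g(X(s(m)),\hat f'(m)).
\end{align*}
The terms $\hat f(s(n))$ and $\hat f'(n)$ contain $n+2$ variables, and the
single binding $Z\leftarrow g(X(0),a)$ unifies them. The terms $\hat f(n)$ and
$\hat f'(n)$ are also unifiable for every $n$. However, they need $n+1$
bindings, so they have no s-unifier.

There all the bindings are visible from the start. This need not be so. Put
\[
l(n)=g(X(n),X(n)),\qquad \hat r(0)=l(0),\qquad
\hat r(s(m))=g(l(m),\hat r(m)).
\]
For $n>0$, comparing $l(n)$ with $\hat r(n)$ only shows that $X(n)$ must be
bound. Binding it leaves the equation $l(n-1)=\hat r(n-1)$, and so a cascade of
$n$ bindings appears one at a time. Suppose that a cascade could run upwards
through $X(0),X(1),\ldots$ until some computation stops it. Then
s-unifiability would be a halting problem. We will see that subtraction makes
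this possible, and that it is impossible without arithmetic.

\section{Schematic Language}

We recall the term language of Section~3 of the arXiv version of~\cite{CLL}.

\begin{definition}[term schemata]\label{def.terms}
\emph{Numeric terms} are built from parameters, $0$, $s$ and symbols for
primitive recursive functions. A numeric term is \emph{basic} if it is a
numeral $c$ or of the form $s^c(n)$, written $n+c$.

A \emph{V-term} is an expression $X(e_1,\ldots,e_\alpha)$, where $X$ is a
global variable of arity $\alpha\geq0$ and the \emph{indices} $e_j$ are numeric
terms. It is basic if its indices are. V-terms whose indices are numerals are
the first-order \emph{variables}.

\emph{Term schemata} are built by ordinary function symbols from V-terms and
\emph{calls} $\hat f(\vec e,e)$ with numeric arguments. Each defined symbol
$\hat f$ has equations
\[
\hat f(\vec n,0)=t_B,\qquad
\hat f(\vec n,s(m))=t_S\{Y\leftarrow\hat f(\vec n,m)\}.
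\]
The \emph{bodies} $t_B$ and $t_S$ are term schemata in the parameters $\vec n$
and $\vec n,m$, respectively. The placeholder $Y$ may occur in $t_S$ any number
of times. The bodies call only symbols smaller than $\hat f$ in a well-founded
order.

A term schema is \emph{arithmetic-free} if all numeric terms in it, and in the
bodies on which it depends, are basic.
\end{definition}

Under an assignment $\sigma$ of natural numbers to the parameters, a term
schema $t$ evaluates to a first-order term $t[\sigma]$. In~\cite{CLL} global
variables are passed to defined symbols as arguments. We omit these arguments
and take one copy of a symbol for each tuple of global variables. As in the
examples of~\cite{CLL}, variables of arity $0$ may occur in bodies.

\begin{definition}[s-unifier]
V-terms $V,V'$ are \emph{essentially distinct} if $V[\sigma]\neq V'[\sigma]$
for all $\sigma$. An \emph{s-substitution} $\Theta$ is a finite set of pairs
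$(V,t)$, where the $V$ are basic and pairwise essentially distinct and the $t$
are arbitrary term schemata. We put
$\Theta[\sigma]=\{V[\sigma]\leftarrow t[\sigma]\mid(V,t)\in\Theta\}$. It is an
\emph{s-unifier} of $t_1,t_2$ if $\Theta[\sigma]$ unifies $t_1[\sigma]$ and
$t_2[\sigma]$ for all $\sigma$.
\end{definition}

A substitution $\theta$ \emph{moves} $x$ if $x\theta\neq x$, and $\dom(\theta)$
is the set of variables it moves.

\begin{remark}\label{rem.scope}
Three extensions can be translated into the arithmetic-free language.

A V-term or call containing a predecessor $p(e)$, with $e$ basic, is replaced
by a call $\hat c(\vec n,e)$. The two bodies of $\hat c$ are the original
expression with $0$ and with $m$ in place of $p(e)$. Repeating this removes all
predecessors.

A term argument, as in the schema $\hat S(X_1(n,m),m)$ of~\cite{CLL}, can be
written into a copy of the called symbol, provided that $Y$ does not occur
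inside term arguments.

Formula schemata obey the same recursion scheme as terms. They are covered by
reading predicates and connectives as function symbols. Several expressions
$A_1,\ldots,A_j$ are unified by unifying the tuples $(A_1,\ldots,A_{j-1})$ and
$(A_2,\ldots,A_j)$.
\end{remark}

\begin{definition}[support]
A \emph{problem} is a pair $t_1,t_2$ of term schemata in parameters
$n_1,\ldots,n_\nu$, together with the definitions on which they depend. Its
\emph{instance} at $\sigma\in\Nat^\nu$ is the pair $t_1[\sigma],t_2[\sigma]$.
Let $D$ be a finite set of basic V-terms over $n_1,\ldots,n_\nu$ and the global
variables of the problem. We call $D$ a \emph{support at $\sigma$} if the
instance at $\sigma$ has a unifier with domain contained in $D[\sigma]$. It is
a \emph{support} if it is a support at every $\sigma$.

By $D_L$ we denote the set of all such V-terms with indices of the form $c$ or
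$n_j+c$, where $c\leq L$.
\end{definition}

Every support is contained in some $D_L$. Its elements need not be essentially
distinct.

\section{Most General s-Unifiers}

In this section the problem is arbitrary. We first describe subterms and
substitutions by bounded amounts of numeric data.

\begin{definition}[nodes]
A \emph{state} is an occurrence of a subterm, other than a numeric term, in
$t_1$, $t_2$ or a body. A \emph{node} is a state together with values for the
parameters of the problem or of that body. These values are its
\emph{counters}.
\end{definition}

A node denotes a first-order term, where $Y$ is read as $\hat f(\vec n,m)$. We
use nodes in place of the terms they denote. There are finitely many states,
and every subterm of an instance is denoted by a node. The term $t_i[\sigma]$
is a node with counters $\sigma(n_1),\ldots,\sigma(n_\nu)$.

A \emph{disagreement position} of two terms is a position at which their
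symbols differ, while they have the same function symbol at each proper prefix.

\begin{definition}[binding systems]
A \emph{binding system} is a sequence $(y_1,u_1),\ldots,(y_b,u_b)$, with
distinct variables $y_r$ and nodes $u_r$, such that the relation ``$y_j$ occurs
in $u_r$'' is acyclic. Let $\theta_r$ be the substitution which replaces $y_j$
by $u_j$, for $j\leq r$, until none of these variables is left. The system
\emph{solves} $\sigma$ if $\theta_b$ unifies the instance at $\sigma$.

It is a \emph{Robinson system} for $\sigma$ if, moreover, for every $r$ the
terms $t_1[\sigma]\theta_{r-1}$ and $t_2[\sigma]\theta_{r-1}$ have a
disagreement position $\pi_r$ at which their subterms are $y_r$ and
$u_r\theta_{r-1}$, in either order.
\end{definition}

The next lemma is Robinson's algorithm~\cite{Robinson} in this notation.

\begin{lemma}\label{lem.robinson}
Let $\Vars$ contain the domain of a unifier of the instance at $\sigma$. Then
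there is a Robinson system for $\sigma$ whose variables $y_r$ lie in $\Vars$
and occur in the instance, and $\theta_b$ is an idempotent most general
unifier. At each step any disagreement position may be chosen as $\pi_r$, and
any variable of $\Vars$ standing at that position as $y_r$.
\end{lemma}
\begin{proof}
Suppose that $r-1$ pairs have been found, that their nodes are subterms of the
instance, and that $\theta_{r-1}\theta=\theta$ for every unifier $\theta$. If
$\theta_{r-1}$ is a unifier, it is idempotent and most general.

Otherwise choose $\pi_r$. The two subterms at $\pi_r$ are unified by every
unifier of the instance, in particular by one with domain in $\Vars$. So one of
them is a variable $y_r\in\Vars$, and this variable does not occur in the
other. The other is $u_r\theta_{r-1}$ for a subterm $u_r$ of the instance.
Hence the extended system is acyclic and
$\theta_r=\theta_{r-1}\{y_r\leftarrow u_r\theta_{r-1}\}$, which preserves the
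invariant. Each step uses a new variable of the instance, so the process stops.
\qed
\end{proof}

\begin{theorem}\label{thm.mgu}
For arbitrary term schemata $t_1,t_2$ the following are equivalent.
\begin{enumerate}
\item They have an s-unifier.
\item They have a support whose elements are pairwise essentially distinct.
\item They have an s-unifier $\Theta$ such that $\Theta[\sigma]$ is an
idempotent most general unifier of the instance at $\sigma$, for every
$\sigma$.
\end{enumerate}
Such a $\Theta$ can be computed from a support as in (2).
\end{theorem}
\begin{proof}
Clearly (3) implies (1). Assume (1). In the left-hand sides of the s-unifier
put $0$ for all parameters foreign to the problem; this preserves essential
distinctness. Then delete the V-terms over foreign global variables. By
Lemma~\ref{lem.robinson} a support remains.

Let $D$ be as in (2) and $B=|D|$. For each $\sigma$ run the algorithm of
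Lemma~\ref{lem.robinson} with $\Vars=D[\sigma]$, always making the first
possible choice. It stops after at most $B$ steps. Evaluation of term schemata
is primitive recursive. Hence so are, as functions of $\sigma$, the length of
the resulting system, the names and indices of the $y_r$, and the states and
counters of the $u_r$.

For each $t$ which is a state or a member of $D$ we define term schemata
$t^0,\ldots,t^B$. They have $\nu$ extra parameters, which hold $\sigma$ and are
passed unchanged through all definitions. Let $t^0=t$, with $Y$ read as a call.
To obtain $t^{j+1}$, replace each V-term $V$ in $t^0$, and in fresh copies of
the original definitions, by the following case distinction:
\begin{quote}
if $V$ evaluates to $y_r$ and $u_r$ has state $q$, then $q^j$ at the counters
of $u_r$; if $V$ evaluates to none of the $y_r$, then $V$.
\end{quote}
There are finitely many cases, with primitive recursive tests and arguments.
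They can be expressed by nesting defined symbols whose bodies do not contain
$Y$. These symbols call only one another and symbols of stage $j$, so the order
of the symbols remains well-founded.

By induction, $t^j$ evaluates to the result of $j$ rounds of simultaneous
replacement of the $y_r$ by the $u_r$. By acyclicity, $B$ rounds compute
$\theta_b$. Thus $\Theta=\{(V,V^B)\mid V\in D\}$, with $n_1,\ldots,n_\nu$ as
the extra parameters, satisfies $\Theta[\sigma]=\theta_b$. \qed
\end{proof}

We call $\Theta$ as in (3) a \emph{most general s-unifier}. Every s-unifier
$\Theta'$ satisfies $\Theta'[\sigma]=\Theta[\sigma]\Theta'[\sigma]$ for all
$\sigma$.

\begin{example}
The terms $g(X(n),X(m))$ and $g(a,a)$ have the support $\{X(n),X(m)\}$. Taking
$0$, $\sigma(n)$ and $\sigma(m)$ far apart shows that every support contains
both V-terms. They are not essentially distinct, so there is no s-unifier.
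\end{example}

\section{A Decision Procedure for Arithmetic-Free Schemata}

Throughout this section the problem is arithmetic-free. Let $H$ be the number
of its defined symbols. Let $\kappa$ be one plus the number of occurrences of
$s$ in its numeric terms, including those in the bodies. Positions are words
over a finite nonempty alphabet $\Lambda=\{\lambda_1,\lambda_2,\ldots\}$, where
$\lambda_i$ selects the $i$th argument. All bounds may depend on the problem.

\subsection{Boundedly Many Bindings}\label{sec.bounded}

\begin{definition}
A word is \emph{$N$-flat} if it equals $w_1^{k_1}\cdots w_\ell^{k_\ell}$, where
$\ell\geq1$, the $w_j$ are nonempty words, $k_j\geq0$ and
$|w_1|+\cdots+|w_\ell|\leq N$.
\end{definition}

The following rearrangement is familiar from proofs of Parikh's
theorem~\cite{Parikh}.

\begin{lemma}\label{lem.walk}
For a finite directed multigraph one can compute $N$ such that every walk can
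be replaced by an $N$-flat walk which has the same endpoints and uses each edge
equally often.
\end{lemma}
\begin{proof}
Let there be $v$ vertices, and mark the first visit of the walk to each of
them. If the walk has more than $v^2$ edges, then some block of visits, from
one mark up to but excluding the next or up to the end, has more than $v$
members. We can remove from it a closed walk of length at most $v$ without
removing a marked visit. Repeat this until at most $v^2$ edges remain. The set
of visited vertices is unchanged, so all removed walks can be reinserted, equal
ones next to each other. There are only boundedly many closed walks of length
at most $v$. \qed
\end{proof}

\begin{proposition}\label{prop.presburger}
Given $B$, one can compute
\begin{enumerate}
\item for each $b\leq B$, a Presburger formula expressing that
$(y_1,u_1),\ldots,(y_b,u_b)$ is a binding system which solves $\sigma$;
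\item a number $N$ such that, whenever a binding system of length $b\leq B$
does not solve $\sigma$, the terms $t_1[\sigma]\theta_b$ and
$t_2[\sigma]\theta_b$ have an $N$-flat disagreement position.
\end{enumerate}
\end{proposition}
\begin{proof}
Given a binding system, consider three kinds of moves on pairs of nodes.
\begin{itemize}
\item A \emph{descent} with label $\lambda_i$ applies if both states begin with
the same ordinary function symbol. It passes to their $i$th arguments.
\item A \emph{return} applies if one state is $Y$ and its counter $m$ is
positive. It passes to the body $t_S$ and decrements $m$.
\item A \emph{jump} applies if one state is a call, or is $Y$ with $m=0$, or is
a V-term denoting some $y_r$. It passes to the appropriate body with its
counters, or to $u_r$.
\end{itemize}
Start from $(t_1[\sigma],t_2[\sigma])$. The disagreement positions of the two
terms under $\theta_b$ are exactly the words spelled by sequences of moves
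which end in a pair admitting no return or jump and having different head
symbols.

The number of jumps is at most $2(B+1)(2H+1)$. Indeed, on either side the jump
from $y_r$ to $u_r$ is made at most once, by acyclicity. Every other jump
enters a smaller symbol or passes from $t_S$ to $t_B$.

Between two jumps, the moves form a walk in a finite graph on pairs of states.
This walk can be executed if and only if, on each side, the number of returns
does not exceed the counter $m$. Its only effect on the counters is to subtract
these two numbers. So it may be replaced by the flat walk of
Lemma~\ref{lem.walk}. Doing this between all jumps proves (2).

It also shows that all reachable pairs are reached along one of finitely many
computable patterns. For each pattern, executability and the resulting pair are
described by Presburger conditions on the exponents, the initial counters and
the binding system. Hence reachability, and with it the absence of a
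disagreement, is Presburger-definable. The same construction for the empty
system and the initial pair $(u,u)$ defines ``$y$ occurs in $u$'', and so it
defines acyclicity. This proves (1). \qed
\end{proof}

By Lemma~\ref{lem.robinson}, it follows that for any given $D$ the set of
$\sigma$ at which $D$ is a support is effectively Presburger-definable. It
remains to bound $D$.

\subsection{Position Polynomials}

Let $\Ring=\mathbb{Z}\langle\Lambda\rangle$ be the ring of polynomials in the
noncommuting letters $\Lambda$. Its monomials are the positions, and $1$ is the
empty position. For a first-order term $t$ and a variable $x$, let
$\partial_x t\in\Ring$ be the sum of all positions of $x$ in $t$.

\begin{lemma}\label{lem.linear}
For every Robinson system for $\sigma$ there are $M_1,\ldots,M_b\in\Ring$ with
the following properties.
\begin{enumerate}
\item For every variable $x$,
\[
\partial_x t_1[\sigma]-\partial_x t_2[\sigma]
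=\sum_{r=1}^b M_r\,(\partial_x y_r-\partial_x u_r).
\]
\item For all $r$, all $Q_r,\ldots,Q_b\in\Ring$ and every position $\omega$,
the coefficient of $\pi_r\omega$ in $\sum_{j\geq r}M_jQ_j$ is, up to sign, the
coefficient of $\omega$ in $Q_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P_j(t)$ be the sum of the positions at which $y_j$ is replaced during the
computation of $t\theta_b$. That is,
\[
P_j(f(t'_1,\ldots,t'_k))=\sum_i\lambda_iP_j(t'_i),\qquad
P_j(y_r)=\delta_{jr}+P_j(u_r),
\]
and $P_j(x)=0$ for the other variables $x$. This recursion terminates by
acyclicity. Induction along it gives
\[
\partial_x(t\theta_b)=\partial_x t-\sum_r P_r(t)(\partial_x y_r-\partial_x u_r).
\]
Put $M_r=P_r(t_1[\sigma])-P_r(t_2[\sigma])$. Then (1) holds because $\theta_b$
is a unifier.

For $j\geq r$ we have $P_j(t)=P_j(t\theta_{r-1})$, so $M_j$ can be computed
from the terms $t_i[\sigma]\theta_{r-1}$. They have no variable at a proper
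prefix of $\pi_r$. Therefore the part of $M_j$ whose monomials are comparable
with $\pi_r$ in the prefix order is
\[
\pm\pi_r\bigl(P_j(y_r)-P_j(u_r\theta_{r-1})\bigr)=\pm\delta_{jr}\pi_r.
\]
This implies (2). \qed
\end{proof}

We need an explicit expression for $\partial_x u$ when $u$ is a node. For a
defined symbol $\hat f$ let $p_{\hat f}\in\Ring$ be the sum of the positions of
$Y$ in $t_S$. Unfolding the definition at numerals $\vec c,c$ yields
\begin{equation}\label{eq.unfold}
\partial_x\hat f(\vec c,c)=p_{\hat f}^{\,c}\,\partial_x t_B(\vec c)
+\sum_{0\leq i<c}p_{\hat f}^{\,c-1-i}\,\partial_x t_S(\vec c,i),
\end{equation}
where $Y$ is treated as a constant on the right and $0^0=1$.

\begin{example}
For the list $\hat f$ of Section~\ref{sec.examples} we have
$p_{\hat f}=\lambda_2$, and
$\partial_{X(z)}\hat f(c)=\lambda_2^{c-1-z}\lambda_1$ for all $z<c$. One
formula thus describes all indices from the top of the recursion down to $0$.
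This is the property that we will exploit.
\end{example}

Repeated use of~\eqref{eq.unfold} writes $\partial_x u$ as a sum over boundedly
many \emph{routes}. A route starts at the state of $u$, goes to a call, enters
one of the two bodies of the called symbol, goes to a call in that body, and so
on. It ends at a V-term over the global variable of $x$. An occurrence of $Y$
in the initial state counts as a call. A route with $\ell\leq H$ calls
contributes
\begin{equation}\label{eq.route}
\sum_{\vec i}\ \rho_0\,p_1^{k_1}\rho_1\cdots p_\ell^{k_\ell}\rho_\ell .
\end{equation}
Here the $\rho_j$ are the positions traversed within the initial state and the
bodies, and $p_j$ is the polynomial $p_{\hat f}$ of the $j$th called symbol.
Let $e_j$ be the last argument of the $j$th call. If the route enters $t_B$,
then $k_j=e_j$. If it enters $t_S$, there is a summation variable $i_j$, which
is the value of $m$, and $k_j=e_j-1-i_j$. The sum is subject to these
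constraints:
\begin{itemize}
\item $0\leq i_j\leq e_j-1$ for each summation variable;
\item $k_j=0$ if $p_j=0$, in which case we omit the factor $p_j^{k_j}$;
\item the indices of the final V-term equal those of $x$.
\end{itemize}

\begin{definition}[origin]
After the arguments have been passed down, each numeric term on a route has one
of the forms $c$, $v+c$ or $i_j+c$, where $v$ is a counter of $u$ and
$0\leq c<\kappa$. Its \emph{origin} is $0$, $v$ or the origin of $e_j$,
respectively.
\end{definition}

We have $i_j<e_j$, and each occurrence of $s$ in the problem is added at most
once along a route. Consequently, under the constraints,
\begin{equation}\label{eq.origin}
\text{the value of a numeric term is less than its origin plus }\kappa.
\end{equation}

Two algebraic lemmas will let us compare sums of the form~\eqref{eq.route}. The
first uses an automaton to isolate a monomial, as in noncommutative identity
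testing~\cite{AMS}.

\begin{lemma}\label{lem.matrix}
Suppose that an $N$-flat monomial has a nonzero coefficient in $E\in\Ring$.
Then there is a unital homomorphism $\mu$ from $\Ring$ to the complex square
matrices of some dimension at most $N$ such that $\mu(E)\neq0$ and
$\mu(p_{\hat f})$ is invertible for every nonzero $p_{\hat f}$.
\end{lemma}
\begin{proof}
Let the monomial be $w_1^{k_1}\cdots w_\ell^{k_\ell}$. Take disjoint cycles,
the $j$th of which spells $w_j$ from a base vertex. Give its first edge an
indeterminate weight $\xi_j$ and its other edges the weight $1$. For $j<j'$ add
an edge from the $j$th base vertex with the same letter, weight and target as
the first edge of cycle $j'$. The paths from the first base vertex to a base
vertex correspond bijectively to the vectors $\vec k'\in\Nat^\ell$. The path
for $\vec k'$ spells $w_1^{k'_1}\cdots w_\ell^{k'_\ell}$ and has weight
$\xi_1^{k'_1}\cdots\xi_\ell^{k'_\ell}$.

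Map each letter to its weighted adjacency matrix. In the image of $E$, add the
entries leading from the first base vertex to the base vertices. The
coefficient of $\xi_1^{k_1}\cdots\xi_\ell^{k_\ell}$ in this sum is the given
nonzero coefficient of $E$. So the image is nonzero for suitable complex values
of the $\xi_j$.

Thus $\mu(E)\neq0$ defines a nonempty Zariski-open set of tuples of matrices.
So does $\det\mu(p_{\hat f})\neq0$: the coefficients of $p_{\hat f}$ are
nonnegative, and we may map every letter to the identity. Finitely many
nonempty Zariski-open subsets of a complex vector space have a common point.
\qed
\end{proof}

An \emph{exponential polynomial of size at most $S$} in integer variables
$z_1,z_2,\ldots$ is a complex linear combination of at most $S$ functions
$\prod_j z_j^{a_j}\zeta_j^{z_j}$, where $\zeta_j\neq0$ and $0\leq a_j<S$. The
size does not restrict the coefficients or the $\zeta_j$. We use three standard
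facts.
\begin{itemize}
\item By the Jordan form, the entries of the $k$th power of an invertible
matrix of dimension $N$ are exponential polynomials in $k$ of size at most $N$.
\item Sums, products and integer affine substitutions of exponential
polynomials are exponential polynomials. Their size is bounded in terms of the
original sizes and the number of variables.
\item A univariate exponential polynomial of size at most $S$ satisfies a
linear recurrence of order at most $S^2$ with nonzero characteristic roots. If
it vanishes at $S^2$ consecutive integers, it vanishes on $\mathbb{Z}$.
\end{itemize}

\begin{lemma}\label{lem.sum}
Let $\Phi$ be a conjunction of inequalities $x\leq x'+c$ with $|c|\leq\kappa$,
where $x,x'$ are among the integer variables $i_1,\ldots,i_\ell$ and $\vec z$.
Suppose that $\Phi$ contains, for each $j$, a lower and an upper bound for
$i_j$ in terms of $i_1,\ldots,i_{j-1},\vec z$. Let $\Omega$ be a set of values
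of $\vec z$ on which each inequality $z_j\leq z_{j'}+c$ with
$|c|\leq3^\ell\kappa$ has constant truth value.

If $\varphi(\vec i,\vec z)$ is an exponential polynomial of size at most $S$,
then its sum over the $\vec i$ satisfying $\Phi$ agrees on $\Omega$ with an
exponential polynomial in $\vec z$. The size of the latter is bounded in terms
of $S$, $\ell$, $\kappa$ and the length of $\vec z$.
\end{lemma}
\begin{proof}
We use induction on $\ell$, for all $\kappa\geq1$. If $\ell=0$, the sum is
either $\varphi$ or $0$ throughout $\Omega$.

Otherwise distinguish cases according to which lower bound of $i_\ell$ is the
greatest and which upper bound is the least, breaking ties in a fixed way. In
each case require that the first does not exceed the second. The cases are
disjoint, their number is bounded, and they are described by inequalities of
the same form with constants at most $2\kappa+1\leq3\kappa$ in absolute value.

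For $i'\leq i''$ we have $\sum_{i=i'}^{i''}i^a\zeta^i=F(i''+1)-F(i')$, where
$F(i)$ is $\zeta^i$ times a polynomial of degree at most $a+1$. So in each case
the sum over $i_\ell$ is an exponential polynomial of bounded size in the
remaining variables. Apply the induction hypothesis with $3\kappa$. \qed
\end{proof}

\subsection{Locating the Bindings}

The \emph{anchors} of $\sigma$ are $0,\sigma(n_1),\ldots,\sigma(n_\nu)$. We
call $\sigma$ \emph{$G$-separated} if any two members of this list differ by
more than $G$. The point of the next theorem is that $K$ does not depend on
$L$.

\begin{theorem}\label{thm.gap}
From an arithmetic-free problem one can compute a number $K$ with the following
property. For every $L$ there is a $G$ such that, if $\sigma$ is $G$-separated
and $D_L$ is a support at $\sigma$, then $D_K$ is a support at $\sigma$.
\end{theorem}
\begin{proof}
Let $\alpha\geq1$ bound the arities of the global variables. Put
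$\gamma=3^H\kappa$ and $K=\alpha\gamma$. Fix $L$ and let $B=|D_L|$. Let $C$
bound the total number of indices and counters in a binding system of length at
most $B$. In Step~5 we will obtain a number $S$ which depends only on the
problem and $L$. Put
\[
\Delta=L+S^2+2\gamma+1,\qquad G=L+(C+1)\Delta .
\]

Let $\sigma$ be $G$-separated and let $D_L$ be a support at $\sigma$. By
Lemma~\ref{lem.robinson} and Proposition~\ref{prop.presburger}(2), there is a
Robinson system for $\sigma$ with all $y_r\in D_L[\sigma]$ and all $\pi_r$
$N_0$-flat, where $N_0$ depends only on $B$. We claim that all $y_r$ lie in
$D_K[\sigma]$. Suppose that one of them, $x^*$, does not.

\smallskip\noindent\emph{Step 1: moving the indices of $x^*$.}
There is an anchor $A$ such that $x^*$ has an index in $(A+K,A+L]$. As $x^*$
occurs in the instance and $K\geq\kappa$, there is an anchor greater than $A$
by~\eqref{eq.origin}. Let $A'$ be the least one. Then $A'>A+G$.

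List $A$ and the indices of $x^*$ in $[A,A+L]$ in increasing order. Since
$K=\alpha\gamma$, two consecutive members differ by more than $\gamma$. Call
the listed indices above this gap \emph{moving}, and all other indices of $x^*$
\emph{fixed}. Let $z^*$ be the least moving index. Then $z^*-\gamma>A$. By
separation, every fixed index is less than $z^*-\gamma$ or at least $A'$. For
$d\geq0$ let $x(d)$ be $x^*$ with $d$ added to each moving index.

\smallskip\noindent\emph{Step 2: an unused interval.}
Consider $C+1$ consecutive intervals of $\Delta$ integers each, the first
starting at $z^*$. They all lie below $A'$. One of them, $I$, contains no index
of any $y_r$ and no counter of any $u_r$. Call a number \emph{high} if it
exceeds $\max I$. Put
\[
d_0=\min I+\gamma-z^*,\qquad d_1=d_0+S^2 .
\]
For $d_0\leq d\leq d_1$ the moving indices of $x(d)$ lie in
$[\min I+\gamma,\max I-\gamma]$. For all $d$ with $0\leq d\leq d_1$ they lie
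more than $\gamma$ below every high number, and more than $\gamma$ above $0$
and above every fixed index which is not high.

\smallskip\noindent\emph{Step 3: an identity on $[d_0,d_1]$.}
For a node $u$ write
$\partial_{x(d)}u=\partial^+_{x(d)}u+\partial^-_{x(d)}u$. The first summand
collects the routes whose final V-term has a term of high origin in the place
of every moving index. The second collects the other routes. This division of
the routes does not depend on $d$.

An anchor which is not high is at most $A$. By~\eqref{eq.origin}, therefore,
$\partial^-_{x(d)}t_i[\sigma]=0$ for all $d\geq0$. Take the $M_r$ from
Lemma~\ref{lem.linear} and define
\begin{equation}\label{eq.E}
E(d)=\partial^+_{x(d)}t_1[\sigma]-\partial^+_{x(d)}t_2[\sigma]
+\sum_r M_r\,\partial^+_{x(d)}u_r .
\end{equation}
By Lemma~\ref{lem.linear}(1),
\begin{equation}\label{eq.E2}
E(d)=\sum_r M_r\bigl(\partial_{x(d)}y_r-\partial^-_{x(d)}u_r\bigr).
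\end{equation}
Let $d_0\leq d\leq d_1$. Then $x(d)$ has an index in $I$, so it is none of the
$y_r$. An origin in $u_r$ which is not high is less than $\min I$, so
$\partial^-_{x(d)}u_r=0$ by~\eqref{eq.origin}. Hence $E(d)=0$ for
$d_0\leq d\leq d_1$.

\smallskip\noindent\emph{Step 4: the identity fails at $0$.}
Put $Q_r=\partial_{x^*}y_r-\partial^-_{x^*}u_r$. If $y_r=x^*$, then $Q_r=1$,
because $y_r$ does not occur in $u_r$. Let $r$ be least with $Q_r\neq0$. Either
$Q_r=1$, or $-Q_r$ is a nonempty sum of products as in~\eqref{eq.route}. In the
second case take one such product and replace each $p_j$ by one of its
monomials. The resulting monomial does not cancel, because all coefficients in
these products are nonnegative.

In both cases $Q_r$ contains an $N_1$-flat monomial $\omega$, where $N_1$
depends only on the problem. By~\eqref{eq.E2} and Lemma~\ref{lem.linear}(2),
the monomial $\pi_r\omega$ has a nonzero coefficient in $E(0)$. It is
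$(N_0+N_1)$-flat. Let $\mu$ be given by Lemma~\ref{lem.matrix}, so that
$\mu(E(0))\neq0$.

\smallskip\noindent\emph{Step 5: continuation from $[d_0,d_1]$ to $0$.}
Consider a route which contributes to~\eqref{eq.E}. Each entry of the image
under $\mu$ of the product in~\eqref{eq.route} is an exponential polynomial in
$\vec i$. Its size is bounded in terms of $N_0+N_1$ and $H$.

No constraint of the route connects a summation variable of high origin with one
of another origin. The constraints on terms whose origin is not high do not
mention a moving index, so they do not depend on $d$. Summing over the
variables whose origin is not high therefore only changes the coefficients of
the exponential polynomial.

To the remaining sum apply Lemma~\ref{lem.sum}. Let $\vec z$ consist of $0$,
the high counters and the indices of $x(d)$, and let $\Omega$ be the set of its
values for $0\leq d\leq d_1$. The difference of two members of $\vec z$ is
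constant unless exactly one of them is moving. In that case, by Step~2, it has
constant sign and absolute value greater than $\gamma=3^H\kappa$. So the lemma
applies.

The number of routes in~\eqref{eq.E} is bounded in terms of $B$, and the
matrices $\mu(M_r)$ do not depend on $d$. Thus each entry of $\mu(E(d))$ agrees
on $[0,d_1]$ with an exponential polynomial in $d$ of size at most some $S$.
The bound $S$ depends only on the problem, $B$ and $N_0+N_1$. It does not
depend on $\sigma$, $I$ or $d_1$, so its use in the definition of $G$ is not
circular.

By Step~3 these exponential polynomials vanish at $S^2$ consecutive integers.
Hence they vanish at $0$, which contradicts Step~4. \qed
\end{proof}

\subsection{The Procedure}

\begin{proposition}\label{prop.support}
It is decidable whether an arithmetic-free problem has a support. If it has
one, a support can be computed.
\end{proposition}
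\begin{proof}
We use recursion on the number $\nu$ of parameters. For $\nu=0$ this is
first-order unification.

Let $\nu>0$ and compute $K$ from Theorem~\ref{thm.gap}. The statement ``there
is a $G$ such that $D_K$ is a support at every $G$-separated $\sigma$'' is a
Presburger sentence. If it is false, there is no support, by
Theorem~\ref{thm.gap}. If it is true, find such a $G$.

Every $\sigma$ which is not $G$-separated satisfies one of the finitely many
equations $n_i=c$ or $n_i=n_j+c$, where $j\neq i$ and $0\leq c\leq G$.
Substituting the right-hand side for $n_i$ gives an arithmetic-free problem
with $\nu-1$ parameters. The same substitution turns a support of the original
problem into a support of the reduced one. Conversely, if all reduced problems
have supports, their union with $D_K$ is a support of the original problem.
\qed
\end{proof}

The support found in this way need not satisfy the distinctness condition of
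Theorem~\ref{thm.mgu}. The next proposition reduces the search for one that
does to finitely many candidates.

\begin{proposition}\label{prop.finite}
Given an arithmetic-free problem and a support, one can compute $K'$ such that
$D\cap D_{K'}$ is a support whenever $D$ is.
\end{proposition}
\begin{proof}
Let $B$ be the size of the given support. Call a pair of variables $x,x'$,
possibly equal, \emph{critical} for $\sigma$ if every unifier of the instance
at $\sigma$ moves $x$ or $x'$. We claim that a set $\Vars$ which meets every
critical pair contains the domain of a unifier moving at most $B$ variables.

By Lemma~\ref{lem.robinson}, there is an idempotent most general unifier
$\theta$ which moves at most $B$ variables. If $x\theta$ is not a variable,
then $x,x$ is critical. If $x\neq x'$ and $x\theta=x'\theta$, then $x,x'$ is
critical. So, for each variable $z$ not moved by $\theta$, at most one variable
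$x\notin\Vars$ satisfies $x\theta=z$. Compose $\theta$ with the substitution
which sends $z$ to this $x$ whenever it exists. The result is a unifier with
domain in $\Vars$, and it moves as many variables as $\theta$. This proves the
claim.

By the claim and Lemma~\ref{lem.robinson}, a pair fails to be critical exactly
when some binding system of length at most $B$ solves $\sigma$ and binds
neither variable. Fix the global variables of $x$ and $x'$ among those of the
problem. By Proposition~\ref{prop.presburger}, the set of triples
$(\sigma,x,x')$ with $x,x'$ critical for $\sigma$ is then Presburger-definable.
Hence it is effectively a finite union of linear sets
$\{\vec c_0+k_1\vec c_1+\cdots+k_j\vec c_j\mid\vec k\in\Nat^j\}$~\cite{GS}. Let
$K'$ bound the entries of all base points $\vec c_0$ obtained in this way.

Let $D$ be a support and consider one of these linear sets. For each $\vec k$
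there is a $V\in D$ with $V[\sigma]=x$ or $V[\sigma]=x'$. Each of these
finitely many conditions defines an affine subspace of the vectors $\vec k$,
possibly empty. Finitely many proper affine subspaces do not cover $\Nat^j$, so
one condition holds for all $\vec k$. Putting $\vec k=0$ shows that the
constants in the corresponding $V$ are at most $K'$. Thus
$(D\cap D_{K'})[\sigma]$ meets every critical pair, for every $\sigma$. By the
claim, $D\cap D_{K'}$ is a support. \qed
\end{proof}

\begin{theorem}\label{thm.main}
It is decidable whether two arithmetic-free term schemata have an s-unifier. If
they have one, a most general s-unifier can be computed.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop.support}. If there is no support, there is no
s-unifier. Otherwise compute $K'$ by Proposition~\ref{prop.finite}. For each
subset of $D_{K'}$, test whether it is a support with pairwise essentially
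distinct elements. Each test is a Presburger sentence. Essential distinctness
is inherited by subsets. So by Theorem~\ref{thm.mgu} an s-unifier exists if and
only if one of the tests succeeds, and that theorem then provides a most
general one. \qed
\end{proof}

\section{The Limits of Decidability}

Theorem~\ref{thm.main} depends both on the finiteness of s-unifiers and on the
restriction of the numeric terms. In part~(2) below we represent a truth value
by whether two variables are unified, an idea of Dwork, Kanellakis and
Mitchell~\cite{DKM}. The other parts are direct reductions.

\begin{theorem}\label{thm.limits}\mbox{}
\begin{enumerate}
\item For arithmetic-free problems with one parameter, it is undecidable
whether all instances are unifiable.
\item s-Unifiability is undecidable for problems with one parameter whose
numeric terms use $0$, $s$ and truncated subtraction $\monus$.
\item s-Unifiability is undecidable for problems with one variable whose
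numeric terms use $0$, $s$, addition and multiplication.
\item For arbitrary problems, s-unifiability is $\Sigma^0_2$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a deterministic two-counter machine with initial configuration
$C_0=(q_0,0,0)$, in which the configurations without successor are those with
state $q_h$. Halting is undecidable for such machines~\cite{Minsky}. The steps
of the machine are the instances of finitely many rules in parameters $i,j$,
such as
\[
(q,i,j)\to(q',i+1,j),\quad (q,i+1,j)\to(q',i,j),\quad (q,0,j)\to(q',0,j).
\]
For $C=(q,i,j)$ we write $Z(C)$ for $Z_q(i,j)$ and $X(\tau,C)$ for
$X_q(\tau,i,j)$. A family of equations indexed by $i,j$ below a bound can be
collected, by nested recursion, into one equation between two lists built with
$g$.

\smallskip\noindent
(1) Let $a,a'$ be distinct constants. Take the equations $Z(C_0)=a$ and
$Z_{q_h}(i,j)=a'$ for $i,j<n$, and $Z(C)=Z(C')$ for every rule instance
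$C\to C'$ with $i,j<n$. If the machine halts, they imply $a=a'$ for large $n$.
Otherwise they are solved by mapping $Z(C)$ to $a'$ if the machine halts from
$C$, and to $a$ if it does not.

\smallskip\noindent
(2) For $\tau\in\Nat$ let $A_\tau=A'_\tau$ collect the equations
\begin{equation}\label{eq.block}
\begin{aligned}
X(\tau,C)&=g(X(\tau+1,C'),U(\tau)),\\
X'(\tau,C)&=g(X'(\tau+1,C'),U'(\tau))
\end{aligned}
\end{equation}
for all rule instances $C\to C'$ with $i,j\leq\tau$. Put $F_n=F'_n=a$, and for
$\tau<n$ put
\[
F_\tau=g\bigl(A_\tau,g(U(\tau),U'(\tau))\bigr),\qquad
F'_\tau=g\bigl(A'_\tau,g(F_{\tau+1},F'_{\tau+1})\bigr).
\]
These terms are defined by recursion on $n-\tau$, where the step case uses
$\tau=n\monus s(m)$. The problem is
\[
t_1=g(X(0,C_0),F_0),\qquad t_2=g(X'(0,C_0),F'_0).
\]
Let $C_0,C_1,\ldots$ be the run of the machine. The counters of $C_\tau$ are at
most $\tau$, so the step $C_\tau\to C_{\tau+1}$ occurs in~\eqref{eq.block}.

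Suppose that the run is infinite. We show by induction on $\tau\leq n$ that
every unifier satisfies $X(\tau,C_\tau)=X'(\tau,C_\tau)$ and $F_\tau=F'_\tau$.
For $\tau=0$ this is the problem itself. For $\tau<n$ the second equation
gives~\eqref{eq.block}, $U(\tau)=F_{\tau+1}$ and $U'(\tau)=F'_{\tau+1}$. With
the first equation we obtain $X(\tau+1,C_{\tau+1})=X'(\tau+1,C_{\tau+1})$ and
$U(\tau)=U'(\tau)$, which completes the step. So every unifier moves
$U(0),\ldots,U(n-1)$, and there is no support.

Suppose that the run ends in $C_T$, and let $T'=\min(T,n)$. For all
$\tau\leq T$ with $\tau<n$, read~\eqref{eq.block} as bindings from left to
right, and bind $U(\tau)$ to $F_{\tau+1}$ and $U'(\tau)$ to $F'_{\tau+1}$. Also
bind $X(T',C_{T'})$ to $X'(T',C_{T'})$. These last two variables are not bound
otherwise, since $T'=n$ or $C_{T'}$ has no successor. By determinism no
variable receives two different bindings. The bindings are acyclic: apart from
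the last one, each leads to a larger $\tau$, or from $X,X'$ to $U,U'$.

The resulting substitution satisfies $F_\tau=F'_\tau$ for $\tau\leq T'$, and
hence $U(\tau)=U'(\tau)$ for $\tau<T'$. Downward induction from $T'$ gives
$X(\tau,C_\tau)=X'(\tau,C_\tau)$. So it is a unifier. It moves only variables
with all indices at most $T+1$. These form a finite support, independent of
$n$, of pairwise essentially distinct V-terms. By Theorem~\ref{thm.mgu} there
is an s-unifier.

\smallskip\noindent
(3) Let $P,Q$ be polynomials in $\vec n$ with natural coefficients, and
consider $h^{2PQ+1}(Z)$ and $h^{P^2+Q^2}(a)$. An instance is unifiable if and
only if $P\neq Q$ at that assignment, and only $Z$ has to be moved. By
Theorem~\ref{thm.mgu}, an s-unifier exists if and only if $P=Q$ has no solution
in natural numbers. This is undecidable~\cite{Matiyasevich}.

\smallskip\noindent
(4) Condition~(2) of Theorem~\ref{thm.mgu} has the form
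$\exists D\,\forall\sigma$ followed by a decidable statement, by
Lemma~\ref{lem.robinson}. For hardness let $\varphi$ be a primitive recursive
predicate. Compare the list of all $X(i)$, $i<n$, with the list in which $X(i)$
is replaced by $a$ whenever $\varphi(i)$ holds. An s-unifier exists if and only
if $\varphi$ holds for only finitely many $i$. Let $\varphi(i)$ say that a
given recursively enumerable set receives a new element at stage $i$. This
reduces the finiteness problem for such sets, which is
$\Sigma^0_2$-complete~\cite{Soare}. \qed
\end{proof}

\begin{remark}
In part~(2), subtraction only serves to let $\tau$ increase while the recursion
descends. The same terms can be defined without it if $\hat f(\tau,s(m))$ may
call $\hat f(s(\tau),m)$. Such a recursion is excluded by the definition
in~\cite{CLL}, but it appears in one of the examples there. Thus
Theorem~\ref{thm.main} also needs the requirement that a recursion leaves its
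other parameters unchanged.
\end{remark}

\section{Future Work and Applications}

By Theorem~\ref{thm.main} and Remark~\ref{rem.scope}, one can decide whether
given arithmetic-free formula schemata have the s-unifier required by the
schematic resolution rule. A user of the calculus therefore does not have to
supply it. By Theorem~\ref{thm.mgu}, every instance of the computed s-unifier
is a most general unifier in the ordinary sense.

The first example of Section~\ref{sec.examples} indicates a limitation: the
computed s-unifier may use arithmetic, so the resolvent can leave the decidable
class. It would be useful to find a decidable class which is closed under
resolution, or to decide whether an arithmetic-free s-unifier exists.

Two further questions remain open. We have not determined the complexity of
s-unifiability; our procedure calls a decision procedure for Presburger
arithmetic at each level of a recursion on the parameters. We also do not know
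whether the problem is decidable with addition as the only arithmetic function.
With indices such as $n+m$, an index no longer has a single origin, and the
proof of Theorem~\ref{thm.gap} does not apply.

\end{document}
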